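# How much can scaling accelerate a descent method for the second-order cone complementarity problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Pan proposed a derivative-free descent method for the second-order cone complementarity problem and observed that it runs much faster when the mapping $F$ is replaced by $F/w$ for a suitable constant $w\ge1$. We determine how much this can gain. Let $F$ be locally Lipschitz and strongly monotone, with a strictly complementary solution $\zeta^*$ such that $\zeta^*\neq0$ and $F(\zeta^*)\ne0$. Let the penalty term of the merit function have a locally Lipschitz derivative, and fix the line search parameters. For every such problem, the number of iterations needed to reach a small error $\varepsilon$, from the worst starting point in a ball about $\zeta^*$, has exact order
$$(w\varepsilon)^{-4}+w^{3/2}\varepsilon^{-1}+w^2\ln(1/\varepsilon),$$
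uniformly in $w\ge1$. Thus the best scaling lowers the complexity from $\varepsilon^{-4}$ to $\varepsilon^{-20/11}$, and no further. With a small constant step-size in place of the line search, the optimum is $(\varepsilon^{-1}\ln(1/\varepsilon))^{2/3}$. On an affine problem with identity matrix, no step-sizes in $[0,1]$ improve on the latter order, and the nonmonotone line search of Chen and Pan's experiments does not improve on $\varepsilon^{-20/11}$.

*MSC:* 90C33; 65K05

*Keywords:* Second-order cone; Complementarity; Descent method; Scaling; Lower bound

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for a point $\zeta$ with
$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle F(\zeta),\zeta\rangle=0.\tag{1}$$
Here $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}$ and $\mathcal K^l=\{(v_0,\bar v)\in\mathbb R\times\mathbb R^{l-1}:\|\bar v\|\le v_0\}$. On each block the Jordan product is $u\circ v=(\langle u,v\rangle,u_0\bar v+v_0\bar u)$. With squares and square roots taken in this product, the Fischer–Burmeister function and its merit function are
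$$\phi(x,y)=(x^2+y^2)^{1/2}-x-y,\qquad\psi(x,y)=\tfrac12\|\phi(x,y)\|^2.$$
They vanish exactly at the *complementary pairs*, that is, when $x,y\in\mathcal K$ and $\langle x,y\rangle=0$; see [4].

Building on work for nonlinear [6,8] and semidefinite [12] complementarity problems, Chen and Pan [2] solved (1) by a descent method that needs no Jacobian. Applied to $F/w$, which has the same solutions as $F$, the method uses
$$f(\zeta)=\psi_0(\langle x,y\rangle)+\psi(x,y),\qquad d(\zeta)=-\psi_0'(\langle x,y\rangle)\,y-\nabla_x\psi(x,y),\tag{2}$$
where $(x,y)=(F(\zeta)/w,\zeta)$ and $\psi_0$ is a penalty. It moves from $\zeta$ to $\zeta+td$, with $t$ the largest of $1,\beta,\beta^2,\dots$ such that
$$f(\zeta+td)\le(1-\sigma t^2)f(\zeta).\tag{3}$$
The main experimental finding of [2] is that a suitable $w\ge1$ makes this method competitive with a quasi-Newton method. The rate of convergence was left open there.

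The closest rate results that we know concern other search directions. Linear convergence under strong monotonicity was obtained in [1,11] for nonlinear complementarity problems. It was obtained for the SOCCP by Pan and Chen [9], whose direction combines both partial gradients of $\psi$. We know of no analysis of what scaling does for the direction (2).

The purpose of this paper is to determine that effect up to constant factors. We make the following assumptions.

- **(A1)** $F$ is locally Lipschitz and strongly monotone with modulus $\rho>0$. Hence (1) has a unique solution $\zeta^*$ [5], and we put $F^*=F(\zeta^*)$.
- **(A2)** $\zeta^*+F^*\in\operatorname{int}\mathcal K$ (strict complementarity), $\zeta^*\ne0$ and $F^*\ne0$.
- **(A3)** $\psi_0$ vanishes on $(-\infty,0]$ and has a nonnegative, locally Lipschitz derivative.

Assumption (A3) covers the penalties $\frac12\max\{t,0\}^2$ of [2] and $\frac14\max\{t,0\}^4$ of [12].

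Fix $R>0$, and count the iterations needed to reach $\|\zeta^k-\zeta^*\|\le\varepsilon$ from the worst starting point with $\|\zeta^0-\zeta^*\|\le R$. In Section 3 we prove that, under (A1)–(A3), this number has the following exact orders as $\varepsilon\to0$.

| Step-size | Any $w\ge1$ | $w=1$ | Best $w$ |
|---|---|---|---|
| Rule (3) | $(w\varepsilon)^{-4}+w^{3/2}\varepsilon^{-1}+w^2\ln\frac1\varepsilon$ | $\varepsilon^{-4}$ | $\varepsilon^{-20/11}$ |
| Small constant | $(w\varepsilon)^{-2}+w\ln\frac1\varepsilon$ | $\varepsilon^{-2}$ | $(\frac1\varepsilon\ln\frac1\varepsilon)^{2/3}$ |

The lower bounds hold for each individual problem. So scaling improves the exponent on every problem in the class, but on none of them does it give the logarithmic iteration count of a linearly convergent method. Section 4 treats arbitrary step-sizes in $[0,1]$ and the nonmonotone line search on a symmetric affine example.

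The three terms have different causes. A small residual $r$ normal to the active constraints is corrected at speed about $w^2r^3$, which gives the first term. A tangential error $E$ is corrected at speed about $E/w$, which gives the last. The middle term arises because a normal residual far below the tolerance can still dominate $f$. Rule (3) then forces short steps while the tangential error is too large.

As for notation, $C$ and $c$ are positive constants that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$; $O(B)$ is a quantity of norm at most $CB$. Constants may depend on $\mathcal K,F,\psi_0,R$ and the parameters of the step-size rule, but never on $w$, $\varepsilon$, the starting point or the iteration index. The Jordan identity is $e$, and $v_-$ is the projection of $-v$ onto $\mathcal K$.

## 2. Preliminaries

For $x,y\in\mathbb R^n$ write
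$$z=(x^2+y^2)^{1/2},\qquad a=z-x=y+\phi,\qquad b=z-y=x+\phi,$$
$$r=\|\phi\|,\qquad s=\langle x,y\rangle,\qquad g=\nabla_x\psi,\qquad h=\nabla_y\psi.$$
When $z\in\operatorname{int}\mathcal K$, let $\omega$ be the solution of $z\circ\omega=\phi$.

**Lemma 2.1** (Chen and Tseng [4]; Chen, Sun and Sun [3]). *The function $\psi$ is differentiable, and its gradient is globally Lipschitz. If $z\in\operatorname{int}\mathcal K$, then*
$$g=x\circ\omega-\phi=-a\circ\omega,\qquad h=y\circ\omega-\phi=-b\circ\omega.$$

Since $\psi\ge0$, it follows that
$$\|g\|+\|h\|\lesssim r,\qquad r\lesssim\|x-\tilde x\|+\|y-\tilde y\|\quad\text{for every complementary pair }(\tilde x,\tilde y).\tag{4}$$
Pairs with $z\in\operatorname{int}\mathcal K$ are dense. By continuity, we may therefore assume this condition in the proofs of this section.

We often compute in a single block. After rotating the last $n_j-1$ coordinates, and appending zeros if $n_j\le2$, the blocks of $x$ and $y$ lie in $\mathbb R^3$. We identify
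$$(v_0,v_1,v_2)\quad\text{with}\quad\begin{pmatrix}v_0+v_1&v_2\\v_2&v_0-v_1\end{pmatrix}.$$
The cone becomes the positive semidefinite cone, $u\circ v=\frac12(uv+vu)$, and $\langle u,v\rangle=\frac12\operatorname{tr}(uv)$. Juxtaposition denotes the matrix product, and $e_1,e_2$ are the unit vectors of $\mathbb R^2$.

The trace computation in the next lemma is of the kind used by Tseng [10] for semidefinite problems.

**Lemma 2.2.** *We have $a,b\in\mathcal K$, $2a\circ b=\phi^2$ and $\langle g,x\rangle+\langle h,y\rangle=r^2$. Moreover, $\langle g,h\rangle\ge0$, and $\kappa:=\langle g,h\rangle^{1/2}$ satisfies*
$$r^2\lesssim\|z\|\kappa,\qquad r^2\lesssim r\|g\|+\|x\|\kappa.\tag{5}$$
*Also,*
$$s=\langle g,y\rangle-\langle x,\phi\rangle+O(r^2).\tag{6}$$
*If $z\in\operatorname{int}\mathcal K$, then in each block*
$$\|\phi\omega\|+\|a^{1/2}\omega b^{1/2}\|\lesssim\kappa.\tag{7}$$

**Proof.** Monotonicity of the matrix square root gives $-z\preceq x,y\preceq z$, so $a,b\in\mathcal K$. The identity $2a\circ b=\phi^2$ follows by expansion. The next identity is Euler's formula for the homogeneous function $\psi$.

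In each block,
$$\operatorname{tr}(gh)=\tfrac12\operatorname{tr}(a\omega b\omega)+\tfrac14\operatorname{tr}\big(\omega^2(ab+ba)\big)=\tfrac12\|a^{1/2}\omega b^{1/2}\|_F^2+\tfrac14\|\phi\omega\|_F^2.$$
This gives $\langle g,h\rangle\ge0$ and (7). Then (5) follows from
$$r^2=\langle z,\phi\circ\omega\rangle=\langle x,\phi\circ\omega\rangle-\langle g,\phi\rangle.$$

Finally, $x\circ y=\frac12\phi^2-z\circ\phi$ and $\kappa\lesssim r$ give $\langle x\circ y,\omega\rangle=O(r^2)$. Hence $\langle g,y\rangle=-\langle y,\phi\rangle+O(r^2)$. Expanding $\|x+y+\phi\|^2=\|x\|^2+\|y\|^2$ gives $s=-\langle x+y,\phi\rangle-r^2/2$, and (6) follows. $\square$

For constant step-sizes we need a sharper remainder than Lipschitz continuity of $\nabla\psi$ provides.

**Lemma 2.3.** *There is $t_1>0$ such that, if $p,t\ge0$, $t(1+p)\le t_1$ and $v=-t(g+py)$, then*
$$\psi(x,y+v)\le\psi(x,y)+\langle h,v\rangle+Ct^2(\kappa^2+p^2r^2).$$

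**Proof.** It suffices to treat one block. Choose a basis with $z=\operatorname{diag}(z_1,z_2)$, $0<z_1\le z_2$, and put $\chi=t(\kappa+pr)$.

Since $\|xe_i\|^2+\|ye_i\|^2=z_i^2$, the $i$th columns of $x,y,a,b,\phi$ are $O(z_i)$. From $\omega_{ij}=2\phi_{ij}/(z_i+z_j)$ we get $\omega=O(1)$ and $\omega_{12}=O(z_1/z_2)$. Thus the $i$th column of $g$ is also $O(z_i)$, and
$$|v_{ij}|\lesssim t(1+p)\min\{z_i,z_j\}.$$
For small $t_1$ this implies $z+v\succeq z/2$.

(i) We show that $\|\omega\circ v\|\lesssim\chi$. The positive semidefinite matrix $\omega z\omega$ has trace $\operatorname{tr}(\phi\omega)=O(\kappa)$. Since $2\omega\phi=\omega z\omega+\omega^2z$, also $\omega^2z=O(\kappa)$. Now $0\preceq a\preceq2z$, and $\|a\xi\|\le2\|z\xi\|$ for all $\xi\in\mathbb R^2$. Therefore
$$-2\omega g=\omega a\omega+\omega^2a=O(\kappa).$$
Together with $\omega\circ y=h+\phi=O(r)$, this proves the claim.

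(ii) We show that $|(b\circ v)_{ij}|\lesssim\chi(z_i+z_j)$. The entries of $b\circ y=\frac12\phi^2-b\circ\phi$ are $O(r(z_i+z_j))$, so it remains to consider $-2bg=b\omega a+ba\omega$. By (7),
$$|(b\omega a)_{ij}|\lesssim\kappa\sqrt{b_{ii}a_{jj}}\lesssim\kappa(z_i+z_j).$$
Next, $\operatorname{tr}\phi^4=2\operatorname{tr}(abab)+2\|ba\|_F^2\ge2\|ba\|_F^2$. Hence $\|ba\|\lesssim r^2\lesssim\kappa z_2$ by (5). This bounds all entries of $ba\omega$ as required, except the $(1,1)$ entry. For that entry, note that
$$|\omega_{11}|\,\|\phi e_1\|\le\|\phi\omega e_1\|+|\omega_{21}|\,\|\phi e_2\|\lesssim\kappa+r^2/z_2\lesssim\kappa.$$
It follows that $(ba\omega)_{11}=\frac12\|\phi e_1\|^2\omega_{11}+(ba)_{12}\omega_{21}=O(\kappa z_1)$.

(iii) Put $z^+=(x^2+(y+v)^2)^{1/2}$, $\Delta=z^+-z-v$ and $S=z^++z+v$. Then
$$S\circ\Delta=-2b\circ v,\qquad S\succeq z/2,\qquad\|Se_1\|\lesssim z_1.$$
Taking the inner product of the equation with $\Delta$ and using (ii), we obtain
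$$\sum_{i,j}(z_i+z_j)\Delta_{ij}^2\lesssim\chi\sum_{i,j}(z_i+z_j)|\Delta_{ij}|.$$
By the Cauchy–Schwarz inequality the left side is $O(\chi^2z_2)$, so $\Delta_{12},\Delta_{22}=O(\chi)$. The $(1,1)$ entry of the equation reads $S_{11}\Delta_{11}+S_{12}\Delta_{12}=O(\chi z_1)$, so $\Delta_{11}=O(\chi)$ as well.

Finally, $\phi(x,y+v)=\phi+\Delta$ and $z\circ\Delta=-b\circ v-v\circ\Delta-\frac12\Delta^2$. Since $\langle\phi,\Delta\rangle=\langle\omega,z\circ\Delta\rangle$,
$$\psi(x,y+v)-\psi(x,y)-\langle h,v\rangle=\tfrac12\|\Delta\|^2-\langle\omega\circ v,\Delta\rangle-\tfrac12\langle\omega,\Delta^2\rangle=O(\chi^2).\qquad\square$$

## 3. Main results

Assumptions (A1)–(A3) hold throughout this section. We study the following iteration.

**Algorithm 3.1.**

(Step 0) Choose $w\ge1$ and $\zeta^0$ with $\|\zeta^0-\zeta^*\|\le R$. Set $k=0$.

(Step 1) Compute $d^k=d(\zeta^k)$ by (2).

(Step 2) Choose $t_k\in[0,1]$, set $\zeta^{k+1}=\zeta^k+t_kd^k$, increase $k$ by one and return to Step 1.

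We consider two rules for $t_k$, indexed by $\theta$.

- *Rule $\theta=1$:* $t_k$ equals a fixed number in $(0,\bar t\,]$, with $\bar t$ from Lemma 3.2 below.
- *Rule $\theta=2$:* $t_k$ is given by (3), with fixed $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$. This is the method of [2].

Let $N_\theta(w,\varepsilon)$ be the supremum over $\zeta^0$ of the first index $k$ with $\|\zeta^k-\zeta^*\|\le\varepsilon$.

The symbols of Section 2 now refer to $(x,y)=(F(\zeta)/w,\zeta)$. We also write
$$E=\|\zeta-\zeta^*\|,\qquad p=\psi_0'(s),\qquad\tau_k=\sum_{i<k}t_i,$$
so that $d=-g-py$. We abbreviate $f(\zeta^k)$ to $f_k$, and similarly for other scalar quantities.

**Lemma 3.1.** (a) *For $r$ in a bounded range, $E\lesssim wr$.*

(b) *There is a ball $\mathcal B$, independent of $w$ and the step-sizes, that contains $\zeta^0,\dots,\zeta^k$ whenever $f_0\ge\dots\ge f_k$.*

**Proof.** (a) Since $a,b\in\mathcal K$, we have $\langle a-\zeta^*,wb-F^*\rangle\le w\langle a,b\rangle=wr^2/2$. Put $\xi=\zeta^*-\phi$. Then $a-\zeta^*=\zeta-\xi$ and $wb-F^*=F(\zeta)-F(\xi)+O(wr)$. Hence
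$$\rho\|\zeta-\xi\|^2\le wr^2/2+Cwr\|\zeta-\xi\|,$$
which gives (a).

(b) Since $f_0\lesssim1$, part (a) settles any bounded range of $w$. Let $w$ be large. At $x=0$ we have $\phi=2y_-$, $g=-2y_-$ and $h=-4y_-$. Thus $d=2\zeta_-+O(1/w)$ on the ball $\|\zeta\|\le\|\zeta^*\|+R+1$. For $t\in[0,1]$,
$$\|\zeta+2t\zeta_-\|\le\|\zeta\|,\qquad\operatorname{dist}(\zeta+2t\zeta_-,\mathcal K)\le(1-t)\operatorname{dist}(\zeta,\mathcal K).$$
As long as the preceding iterates lie in this ball, it follows that
$$\|\zeta^i\|\le\|\zeta^0\|+C\tau_i/w,\qquad\operatorname{dist}(\zeta^i,\mathcal K)\lesssim\exp(-\tau_i)+1/w.$$
So the iterates stay in the ball up to and including the first index with $\tau_i\ge\ln w$, if there is one. At that index $f_i\lesssim w^{-2}$ by (4). Afterwards $r\lesssim1/w$, and (a) gives $E\lesssim1$. $\square$

On $\mathcal B$ we have the following estimates, which we use freely:
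$$\|x\|\lesssim\frac1w,\quad r\lesssim E\lesssim wr,\quad|s|\lesssim\frac Ew,\quad0\le p\lesssim\max\{s,0\},\quad f\asymp r^2,\quad\|d\|\lesssim r.\tag{8}$$
Also, (6) becomes
$$s+p\|y\|^2=-\langle d,y\rangle-\langle x,\phi\rangle+O(r^2).\tag{9}$$
The rate of descent is measured by
$$D=\|d\|^2/w+\kappa^2+pr^2+p^2s.$$
All four terms are nonnegative, and $D\lesssim f$ on $\mathcal B$.

**Lemma 3.2.** *There are constants $\bar t\in(0,1]$ and $C_0$ such that the following hold for $\zeta\in\mathcal B$ and $t\in[0,1]$.*

(a) $ctD-Ct^2\|d\|^2\le f(\zeta)-f(\zeta+td)\le CtD+Ct^2\|d\|^2$.

(b) *If $t\le\bar t$, then $f(\zeta)-f(\zeta+td)\gtrsim tD$.*

(c) *$D\gtrsim f\min\{1/w,\,w^2f\}$. If $wr\ge C_0$, then $D\gtrsim f$.*

**Proof.** (a) As a function of $(x,y)$, the merit function has gradient $(-d,h+px)$, which is Lipschitz on bounded sets. The increment of $(x,y)$ is $(\xi,td)$, where $\xi=(F(\zeta+td)-F(\zeta))/w$. By (A1) and Lemma 2.2,
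$$\|\xi\|\lesssim t\|d\|/w,\qquad\langle d,\xi\rangle\asymp t\|d\|^2/w,\qquad-\langle h+px,d\rangle=\kappa^2+pr^2+p^2s.$$
So the first-order decrease has order $tD$, and the remainder is $O(t^2\|d\|^2)$.

(b) We bound the remainder from above more carefully. By Lemma 2.1,
$$\psi(x+\xi,y+td)\le\psi(x,y+td)+\langle g,\xi\rangle+Ct^2\|d\|^2/w.$$
For small $\bar t$, Lemma 2.3 applies to $\psi(x,y+td)$. The increment of $s$ is $\langle\xi,y\rangle+t\langle x,d\rangle+t\langle\xi,d\rangle=O(t\|d\|/w)$, so the remainder from $\psi_0$ is $O(t^2\|d\|^2/w)$. The total remainder is at most $Ct^2D$, and (b) follows.

(c) Comparison with $x=0$ gives
$$r\lesssim\|y_-\|+1/w,\qquad\kappa^2=8\|y_-\|^2+O(\|y_-\|/w+1/w^2).$$
Hence $\kappa^2\gtrsim r^2$ if $wr\ge C_0$ and $C_0$ is large. This proves both claims in that case.

If $wr\le C_0$, then (8) and (9) give $p\lesssim\|d\|+r/w$, and so $\|g\|\lesssim\|d\|+r/w$. The two inequalities in (5) now yield
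$$r^2\lesssim r\|d\|+r^2/w+\kappa/w\lesssim r\|d\|+\kappa/w.$$
Therefore $f\lesssim\|d\|^2+\kappa/w\lesssim wD+\sqrt D/w$, which proves (c). $\square$

By (a), test (3) is passed by every $t\le cD/f$. Any step that passes it satisfies $ctD\le(1+C/\sigma)(f(\zeta)-f(\zeta+td))$. By induction, both rules are therefore well defined, keep the iterates in $\mathcal B$, and satisfy, while $f_k>0$,
$$f_k-f_{k+1}\gtrsim t_kD_k,\qquad t_k\gtrsim(D_k/f_k)^{\theta-1}.\tag{10}$$

The bound $E\lesssim wr$ loses a factor $w$, so (10) alone shows no gain from scaling. We need a second Lyapunov function for the tangential error.

By (A2), each block $j$ belongs to one of three classes:

- $J_1$: $\zeta_j^*$ is interior and $F_j^*=0$.
- $J_2$: $F_j^*$ is interior and $\zeta_j^*=0$.
- $J_3$: both are nonzero boundary points. Then $F_j^*=\mu_j\ell(\zeta_j^*)$, where $\mu_j>0$ and $\ell(v)=(1,-\bar v/\|\bar v\|)/\sqrt2$.

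For $v$ near $\zeta^*$, let $\nu(v)\in\mathcal K$ have blocks $0$, $F_j^*$ and $\mu_j\ell(v_j)$ on $J_1$, $J_2$ and $J_3$, respectively. The map $\nu$ is smooth, $\nu(\zeta^*)=F^*$, and $\|\nu(v)\|=\|F^*\|$.

Let $P$ be the orthogonal projector that is the identity on $J_1$, zero on $J_2$, and the projector onto $(F_j^*)^\perp$ on $J_3$. Put $\Gamma=-\nu'(\zeta^*)$. This matrix vanishes on $J_1\cup J_2$. On $J_3$ it is a positive multiple of the projector onto $\{(0,\bar v):\bar v\perp\bar\zeta_j^*\}$. Thus
$$\Gamma=\Gamma^T\succeq0,\qquad P\Gamma=\Gamma,\qquad\Gamma\zeta^*=0,\qquad P\zeta^*=\zeta^*,\qquad PF^*=0.$$
Define
$$\Xi=PF(\zeta)+\Gamma(\zeta-\zeta^*),\qquad V(\xi)=\tfrac12\|\xi\|^2+w^2\psi_0(\langle\xi,\zeta^*\rangle/w),\qquad U(\zeta)=V(\Xi).$$
By (A3), $\nabla V$ is Lipschitz on bounded sets, uniformly in $w$, and $\langle\nabla V(\xi),\xi\rangle\ge\|\xi\|^2$. Hence $V(\xi)\asymp\|\xi\|^2$ and $\|\nabla V(\xi)\|\asymp\|\xi\|$ on bounded sets.

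**Lemma 3.3.** *There is $\delta_0>0$ such that the following hold when $\zeta\in\mathcal B$ and $wr\le\delta_0$. Here $Q=r+wrE+(wr)^3$.*

(a) *$\|wd+\nabla V(\Xi)\|\lesssim Q$ and $\rho E-CQ\le\|\Xi\|\lesssim E$.*

(b) $\kappa^2\lesssim w^2r^4+E^2/w^3$.

(c) $|\langle\nu(\zeta),g\rangle|\lesssim w^2r^3+r\|g\|$.

**Proof.** By (8), $r\lesssim E\lesssim\delta_0$ and $E^2\lesssim Q$. We have $z^2\succeq(F(\zeta)^2+\zeta^2)/w^2$, and $(F^*)^2+(\zeta^*)^2=(F^*+\zeta^*)^2$ is interior. Therefore $z\succeq(c/w)e$ and $\|\omega\|\lesssim wr$.

We prove (b), (c) and
$$\|wg-\Xi\|+\|(I-P)(\zeta-\zeta^*)\|\lesssim Q\tag{11}$$
block by block. We use $2a\circ b=\phi^2$ and $g=x-b+x\circ\omega$. The block index is omitted, but $r$ and $E$ remain the full norms.

(i) On $J_1$ we have $a\succeq ce$, so $b=O(r^2)$. Also $x=O(E/w)$. Hence $wg=F+O(wrE)$ and $h=O(wr^3)$. Since $\Xi=F$ and $\nu=0$ on this block, the claims follow.

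(ii) On $J_2$ we have $b=(F+w\phi)/w\succeq(c/w)e$, so $a=O(wr^2)$. Hence $\zeta=a-\phi=O(r)$ and $g=O(w^2r^3)$. Since $\Xi=0$ on this block and $h=O(r)$, the claims follow.

(iii) On $J_3$ choose a basis with $a=\operatorname{diag}(a_1,a_2)$, $a_1\le a_2$. Then $\ell(a)=\sqrt2\,e_1e_1^T$. Write $u^\perp=u-\langle u,\ell(a)\rangle\ell(a)$. For a matrix this deletes the $(1,1)$ entry, so
$$\|(u\circ v)^\perp\|\lesssim\|u\|\,\|v^\perp\|+\|u^\perp\|\,\|v\|.$$
Since $a=\zeta^*+O(E)$ and $F=\mu\ell(a)+O(E)$, we have $a_2\asymp1$, $b_{11}\asymp1/w$ and $x^\perp=O(E/w)$. The entries of $2a\circ b=\phi^2$ give $a_1=O(wr^2)$ and $b^\perp=O(r^2)$. The entries of $g=-a\circ\omega$ give
$$g_{11}=O(w^2r^3),\qquad\|\omega^\perp\|\lesssim\|g^\perp\|\lesssim r.$$
Consequently,
$$g^\perp=x^\perp+O(r/w+rE)=O(E/w),\qquad h^\perp=O(\|g^\perp\|/w+wr^3).$$
These estimates and $h_{11}=O(r)$ give (b). Since $\ell(\zeta)=\ell(a)+O(r)$, the estimate for $g_{11}$ gives (c).

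They also give $wg=F^\perp+O(Q)$. The projector $u\mapsto u^\perp$ differs from $P$ by $O(E)$, so
$$F^\perp=(F-\mu\ell(a))^\perp=P(F-\mu\ell(a))+O(E^2)=\Xi+O(r+E^2).$$
Lastly, the angle between $\bar a$ and $\bar\zeta^*$ is $O(E)$. Thus $\langle a,\ell(\zeta^*)\rangle=a_1/\sqrt2+O(E^2)$, and $\langle\zeta-\zeta^*,\ell(\zeta^*)\rangle=O(r+E^2)$. This completes the proof of (11).

To deduce (a), note that (11) gives
$$ws=\langle F,\zeta^*\rangle+\langle F^*,\zeta-\zeta^*\rangle+O(E^2)=\langle\Xi,\zeta^*\rangle+O(Q).$$
Since $wp\lesssim E$ and $\psi_0'$ is locally Lipschitz,
$$-wd=wg+wp\zeta=\Xi+w\psi_0'(\langle\Xi,\zeta^*\rangle/w)\zeta^*+O(Q)=\nabla V(\Xi)+O(Q).$$
Clearly $\|\Xi\|\lesssim E$. The lower bound follows from
$$\langle\Xi,\zeta-\zeta^*\rangle\ge\langle F-F^*,P(\zeta-\zeta^*)\rangle\ge\rho E^2-CEQ.\qquad\square$$

**Lemma 3.4.** *There is $\delta>0$ such that, if $\zeta\in\mathcal B$, $w^3r^2\le1$ and $0<r\le\delta E$, then*
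$$w\|d\|\asymp E,\qquad U(\zeta)\asymp E^2,\qquad U(\zeta+td)\le U(\zeta)-ctE^2/w\quad(0\le t\le1).$$

**Proof.** From $E\lesssim wr\le w\delta E$ we get $1/w\lesssim\delta$. Hence $wr\le w^{-1/2}\lesssim\sqrt\delta$. Also $(wr)^3\le r$, so $Q\lesssim\sqrt\delta E$. For small $\delta$, Lemma 3.3(a) gives the first two claims.

Put $\xi=F(\zeta+td)-F(\zeta)+t\Gamma d$. Then $\|\xi\|\lesssim t\|d\|$ and $\langle d,\xi\rangle\ge\rho t\|d\|^2$. The increment of $\Xi$ is $P\xi$, and $\nabla V(\Xi)$ lies in the range of $P$. Therefore
$$U(\zeta+td)-U(\zeta)\le\langle\nabla V(\Xi),\xi\rangle+C\|\xi\|^2\le-\big(\rho-C\sqrt\delta-C/w\big)\,tw\|d\|^2.$$
For small $\delta$ this proves the last claim. $\square$

We can now prove the upper bounds. Put
$$T_1=(w\varepsilon)^{-2}+w\ln\frac1\varepsilon,\qquad T_2=(w\varepsilon)^{-4}+\frac{w^{3/2}}\varepsilon+w^2\ln\frac1\varepsilon.$$

**Proposition 3.1.** *Under (A1)–(A3), $N_\theta(w,\varepsilon)\lesssim T_\theta$ for $\theta=1,2$, all $w\ge1$ and all $\varepsilon\in(0,\frac12]$.*

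**Proof.** We consider only iterations with $E_k>\varepsilon$. For these, $w^2f_k\gtrsim\varepsilon^2$. By (10),
$$f_{k+1}\le f_k\big(1-c(D_k/f_k)^\theta\big).$$
We apply Lemma 3.2(c) in successive stages.

(i) While $wr_k\ge C_0$, the value $f_k$ decreases by a fixed factor. So $w^2f_k\lesssim1$ after $O(\ln2w)$ iterations.

(ii) While $w^3f_k>\frac12$, we have $f_{k+1}\le(1-cw^{-\theta})f_k$. This lasts for $O(w^\theta\ln(1/\varepsilon))$ further iterations. From then on $w^3r_k^2\le1$ and $D_k\gtrsim w^2f_k^2$.

(iii) Each iteration now increases $(w^2f_k)^{-\theta}$ by at least a constant. After $O(1+(w\varepsilon)^{-2\theta})$ more iterations we have $f_k\le\delta^2\varepsilon^2/2$. From then on $r_k\le\delta\varepsilon$.

(iv) Lemma 3.4 applies to all remaining iterations, and in particular $U_k\gtrsim\varepsilon^2$. For $\theta=1$ it gives $U_{k+1}\le(1-c/w)U_k$, so $O(w\ln(1/\varepsilon))$ iterations remain.

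For $\theta=2$ we have both $D_k\gtrsim w^2f_k^2$ and $D_k\ge\|d^k\|^2/w\gtrsim E_k^2/w^3$. Taking the geometric mean,
$$t_k\gtrsim D_k/f_k\gtrsim E_k/\sqrt w.$$
Hence $U_{k+1}\le U_k(1-cw^{-3/2}U_k^{1/2})$, and $U_k^{-1/2}$ increases by at least $cw^{-3/2}$ per iteration. Since $U_k^{-1/2}\lesssim1/\varepsilon$, at most $O(w^{3/2}/\varepsilon)$ iterations remain. $\square$

The next result shows that no term can be improved, on any problem in the class.

**Proposition 3.2.** *Under (A1)–(A3), there is $\varepsilon_0>0$ such that $N_\theta(w,\varepsilon)\gtrsim T_\theta$ for $\theta=1,2$, all $w\ge1$ and all $\varepsilon\in(0,\varepsilon_0]$.*

**Proof.** We always have $k\ge\tau_k$. For $\theta=2$, rule (3) gives $\sigma t_i^2\le\ln(f_i/f_{i+1})$. Bounding the last step by $1$ and using the Cauchy–Schwarz inequality, we obtain
$$\tau_k^2\le k\big(1+\sigma^{-1}\ln(f_0/f_{k-1})\big).\tag{12}$$
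We give a starting point for each term. For small $\varepsilon_0$, all of them lie within distance $R$ of $\zeta^*$.

(i) *The bound $N_\theta\gtrsim(w\varepsilon)^{-2\theta}$.* Since $N_\theta\ge1$, we may assume that $w\varepsilon$ is below a small constant. Take
$$\zeta^0=\zeta^*-2\varepsilon F^*/\|F^*\|.$$
As $f$ decreases, all iterates satisfy $r\lesssim\varepsilon$, so Lemma 3.3 applies.

We measure infeasibility by $\Lambda(\zeta)=-\langle\nu(\zeta),\zeta\rangle$. Since $\nu(\zeta^0)=F^*$, we have $\Lambda_0=2\varepsilon\|F^*\|$. Since $\nu$, $a$ and $\zeta^*$ lie in $\mathcal K$,
$$\Lambda\le\|F^*\|E,\qquad\Lambda\le\langle\nu,\phi\rangle\lesssim r.$$
Let $k$ be the first index with $\Lambda_k\le\varepsilon\|F^*\|$. Then $k\le N_\theta$.

At every earlier iterate, $F=\nu+O(E)$ and $E\lesssim wr$ give $\langle x,\phi\rangle\ge\Lambda/w-Cr^2$. Here $\Lambda/w\gtrsim\varepsilon/w$, which exceeds any fixed multiple of $r^2$ when $w\varepsilon$ is small enough. Thus (9) gives $s\le C\|d\|$, and so $p\lesssim\|d\|$ and $\|g\|\lesssim\|d\|$.

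The quantity $\langle\ell(u),v\rangle$ is minimized over $u$ at $u=v$. Together with Lemma 3.3(c), this gives, for $i<k$,
$$\Lambda_{i+1}\ge-\langle\nu(\zeta^i),\zeta^{i+1}\rangle=\Lambda_i+t_i\langle\nu(\zeta^i),g^i\rangle-t_ip_i\Lambda_i\ge\Lambda_i-Ct_i\big(w^2\varepsilon^3+\varepsilon\|d^i\|\big).$$
By (10), $\sum_it_i\|d^i\|^2\lesssim wf_0\lesssim w\varepsilon^2$. Summing over $i<k$ and dividing by $\varepsilon$, we get
$$1\lesssim w^2\varepsilon^2\tau_k+(w\varepsilon^2\tau_k)^{1/2}.$$
Hence $\tau_k\gtrsim(w\varepsilon)^{-2}$, which settles $\theta=1$. Since $f_{k-1}\gtrsim\Lambda_{k-1}^2\gtrsim\varepsilon^2\gtrsim f_0$, inequality (12) settles $\theta=2$.

(ii) *The bound $N_\theta\gtrsim w^\theta\ln(1/\varepsilon)$.* For bounded $w$ this follows from (i), so let $w$ be large. Take $\zeta^0=(1+\sqrt\varepsilon)\zeta^*$. The pair $(F^*/w,\zeta^0)$ is complementary, so (4) gives $r_0\lesssim\sqrt\varepsilon/w$. Hence $wr\lesssim\sqrt\varepsilon$ at all iterates.

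While $E_i>\varepsilon$ we have $Q_i\lesssim E_i$, and Lemma 3.3(a) gives $\|d^i\|\lesssim E_i/w$. For large $w$ it follows that
$$E_{i+1}\ge E_i\exp(-Ct_i/w).$$
The first index $k$ with $E_k\le\varepsilon$ therefore has $\tau_k\gtrsim w\ln(1/\varepsilon)$, which settles $\theta=1$. Since $f_0\lesssim\varepsilon/w^2$ and $f_{k-1}\gtrsim\varepsilon^2/w^2$, inequality (12) settles $\theta=2$.

(iii) *The bound $N_2\gtrsim w^{3/2}/\varepsilon$.* By (i) we may assume $w\ge\varepsilon^{-6/11}$. By (ii) we may assume that $\lambda:=\varepsilon\sqrt w$ is below a small constant. Put $\hat r=\varepsilon^{1/2}w^{-5/4}$. Then
$$\hat r\le\varepsilon,\qquad w^3\hat r^2=\lambda,\qquad(\varepsilon/w)^2=\lambda\hat r^2.\tag{13}$$
Take
$$\zeta^0=\zeta^*+2\varepsilon\frac{\zeta^*}{\|\zeta^*\|}-\hat r\frac{F^*}{\|F^*\|}.$$
Then $2\varepsilon\le E_0\le3\varepsilon$. From $\langle a,F^*\rangle\ge0$ we get $r_0\ge\hat r$. From (4) we get $r_0\lesssim\hat r+\varepsilon/w\lesssim\hat r$.

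Call an iterate *good* if $\varepsilon<E\le4\varepsilon$ and $f\ge f_0/2$. At a good iterate $r\asymp\hat r$, Lemma 3.3 applies, and $Q\lesssim\varepsilon$. That lemma, (8) and (13) give
$$\|d\|\lesssim\frac\varepsilon w,\qquad\|d\|^2\lesssim\lambda f,\qquad D\lesssim\frac{\varepsilon^2}{w^3}+w^2\hat r^4+\frac\varepsilon w\hat r^2+\frac{\varepsilon^3}{w^3}\lesssim\frac\lambda wf.$$
By (3) and Lemma 3.2(a), the accepted step satisfies
$$\sigma t^2f\le f(\zeta)-f(\zeta+td)\lesssim(t\lambda/w+t^2\lambda)f.$$
As $\lambda$ is small, this forces $t\lesssim\lambda/w$. The step therefore moves the iterate by $O(\lambda\varepsilon/w^2)$ and lowers $f$ by $O(\lambda^2f_0/w^2)$.

By induction, every iterate with index at most $cw^2/\lambda$ is good. Hence $N_2\gtrsim w^2/\lambda=w^{3/2}/\varepsilon$. $\square$

**Corollary 3.1.** *Under (A1)–(A3), as $\varepsilon\to0$,*
$$\inf_{w\ge1}N_2(w,\varepsilon)\asymp\varepsilon^{-20/11},\qquad\inf_{w\ge1}N_1(w,\varepsilon)\asymp\Big(\frac1\varepsilon\ln\frac1\varepsilon\Big)^{2/3}.$$
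*These orders are attained exactly when $w\asymp\varepsilon^{-6/11}$ and $w\asymp\varepsilon^{-2/3}(\ln\frac1\varepsilon)^{-1/3}$, respectively.*

**Proof.** By Propositions 3.1 and 3.2, $N_\theta\asymp T_\theta$. For $w=\xi\varepsilon^{-6/11}$,
$$T_2=(\xi^{-4}+\xi^{3/2})\,\varepsilon^{-20/11}+\xi^2\varepsilon^{-12/11}\ln(1/\varepsilon).$$
For $w=\xi\varepsilon^{-2/3}(\ln\frac1\varepsilon)^{-1/3}$, we have $T_1=(\xi^{-2}+\xi)(\frac1\varepsilon\ln\frac1\varepsilon)^{2/3}$. $\square$

## 4. Results for the symmetric affine SOCCP

The experiments of [2] use $F(\zeta)=M\zeta+q$ with $M$ symmetric positive semidefinite. If $M$ is nonsingular, then (A1) holds, and (A2) is a mild restriction.

Indeed, $\zeta^*=0$ and $F^*=0$ correspond to the trivial cases $q\in\mathcal K$ and $-M^{-1}q\in\mathcal K$. Strict complementarity fails only when $v=\zeta^*-F^*$ has a block with $|v_0|=\|\bar v\|$. Such $v$ form a null set, and $q=v_--M(-v)_-$ is a Lipschitz function of $v$. So Section 3 applies to almost every $q$ outside the two trivial cases.

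Those experiments also replace (3) by a nonmonotone rule in the manner of [7]. Its steps lie in $[0,1]$ and satisfy, for a fixed memory $\hat m$,
$$f_{k+1}\le\max_{0\le i\le\min\{k,\hat m\}}f_{k-i}-\sigma t_k^2f_k.\tag{14}$$
We show that the lower bounds persist under such changes, even for $M=I$.

Let $n\ge2$, and choose nonzero idempotents $u^{(1)},u^{(2)}$ with $u^{(1)}+u^{(2)}=e$. They are orthogonal and have norm at least $1/\sqrt2$. Consider
$$F(\zeta)=\zeta+u^{(1)}-u^{(2)}.\tag{15}$$
Here $\zeta^*=u^{(2)}$ and $F^*=u^{(1)}$, so (A1) and (A2) hold.

**Proposition 4.1.** *Apply Algorithm 3.1 to (15), with any differentiable $\psi_0$ that vanishes on $(-\infty,0]$. For all sufficiently small $\varepsilon$ and all $w\ge1$, the following hold.*

(a) *There is a starting point from which every sequence of step-sizes in $[0,1]$ needs at least $cT_1\gtrsim(\frac1\varepsilon\ln\frac1\varepsilon)^{2/3}$ iterations to reach error $\varepsilon$. The constants depend only on $\mathcal K$ and $R$.*

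(b) *There is a starting point from which every sequence of step-sizes in $[0,1]$ satisfying (14) needs at least $c\,\varepsilon^{-20/11}$ iterations to reach error $\varepsilon$.*

**Proof.** Consider points $\zeta=-\alpha u^{(1)}+(1-\gamma)u^{(2)}$ with $0\le\alpha\le1/(4w)$ and $0\le\gamma\le\frac12$, where $\gamma=0$ if $w<8$. At such points $s\le0$, so $\psi_0$ plays no role. Also $E\ge\max\{\alpha,\gamma\}/\sqrt2$.

In the basis $u^{(1)},u^{(2)}$, all Jordan operations act coordinatewise. The coordinate pairs of $(x,y)$ are $((1-\alpha)/w,-\alpha)$ and $(-\gamma/w,1-\gamma)$. Hence
$$\alpha\le\phi_1\le2\alpha,\qquad\gamma/w\le\phi_2\le2\gamma/w.$$
Moreover, $\phi_1$ is increasing and $3$-Lipschitz in $\alpha$, and $\phi_2$ is increasing in $\gamma$.

The coordinates of $d$ are $d_i=\phi_i(z_i-x_i)/z_i$. Since $z_1-x_1\le\alpha^2/(2x_1)$ and $x_1\ge3/(4w)$,
$$0\le d_1\le2w^2\alpha^3\le\alpha/8,\qquad0\le d_2\le4\gamma/w\le\gamma/2.$$
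A step replaces $(\alpha,\gamma)$ by $(\alpha-td_1,\gamma-td_2)$. So the region is invariant, the sequences $\alpha_k,\gamma_k,f_k$ are nonincreasing, and
$$\alpha_k\ge\alpha_0(1-2w^2\alpha_0^2\tau_k),\qquad\gamma_k\ge\gamma_0\exp(-8\tau_k/w).\tag{16}$$

(a) Take $\alpha_0=\min\{4\varepsilon,1/(4w)\}$. Let $\gamma_0$ be a small positive constant if $w\ge8$, and zero otherwise. Suppose $E_k\le\varepsilon$. By (16), $\tau_k\gtrsim(w\varepsilon)^{-2}$ if $w\varepsilon\le1/16$, and $\tau_k\gtrsim w\ln(1/\varepsilon)$ if $w\ge8$. When one of these two conditions fails, the other holds and its term dominates $T_1$. Thus $k\ge\tau_k\gtrsim T_1$.

(b) Since $f_k$ is nonincreasing, summing (14) and using the Cauchy–Schwarz inequality gives
$$\sigma f_k\tau_k^2\le k(\hat m+1)(f_0-f_k).\tag{17}$$
In the first two cases below we define an index $k$ before which the error exceeds $\varepsilon$. If that index does not exist, the tolerance is never reached.

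If $w\le\varepsilon^{-6/11}$, take $(\alpha_0,\gamma_0)=(4\varepsilon,0)$, and let $k$ be the first index with $\alpha_k\le2\varepsilon$. Then $\alpha_k\ge\varepsilon$, so $f_k\asymp f_0$. By (16) and (17),
$$k\gtrsim\tau_k^2\gtrsim(w\varepsilon)^{-4}\ge\varepsilon^{-20/11}.$$

If $\varepsilon^{-6/11}<w\le\varepsilon^{-20/11}$, take $(\alpha_0,\gamma_0)=(\hat r,4\varepsilon)$, with $\hat r$ and $\lambda\le\varepsilon^{1/11}$ as in (13). Let $k$ be the first index with $\tau_k\ge w/100$, so that $\tau_k\asymp w$. By (16), $\gamma_i>2\varepsilon$ for $i<k$, and $\alpha_k\ge(1-C\lambda)\hat r$. Thus
$$f_0-f_k\lesssim\lambda\hat r^2+(\varepsilon/w)^2\lesssim\lambda f_k.$$
Now (17) gives $k\gtrsim w^2/\lambda=w^{3/2}/\varepsilon\ge\varepsilon^{-20/11}$.

If $w>\varepsilon^{-20/11}$, the claim follows from (a). $\square$

## 5. Final remarks

Under (A1)–(A3), the best constant scaling $w\ge1$ reduces the complexity exponent of the method of [2] from $4$ to exactly $20/11$. Replacing the line search by a small constant step reduces it to $2/3$, up to a logarithm. By Proposition 4.1(a), no choice of $w$, $\sigma$, $\beta$ and $\hat m$ improves on that last order on example (15), even if all of them depend on $\varepsilon$.

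These results are asymptotic, and the worst starting point depends on $w$ and $\varepsilon$. They do not conflict with the timings in [2], which concern one tolerance, one starting point and a stopping test based on the merit value and the gap.

Two questions remain open here. One is whether Proposition 3.1 holds without strict complementarity. The other is how much can be gained by changing $w$ during the run.
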